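# Universal approximation of dynamics by a delayed Hebbian network that never stops learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A material that learns through its own physics has no switch that ends training, so its later motion can overwrite what it was taught. Here we show that such a material can nevertheless keep essentially arbitrary dynamics. We study the time-delayed Hopfield model of Mandal *et al.* with one change: each bond responds to a running average of the delayed correlation. Take any accuracy and any compact family of inward-pointing vector fields on a ball. We construct one network of identical spins and bonds that learns each member of the family from a periodic demonstration computed from that member. After release, with no input and every bond still plastic, fixed combinations of wave phases obey the target equation for all time, at a reduced speed and to the chosen accuracy. An untrained copy acquires the same law by being made to follow the trained one. The same mechanism stores asymptotically one bit per pair of spins, while fixed points store fewer than two bits per spin. The proofs require an odd number of spins, a long delay, weak damping, and slow, nearly antisymmetric learning. They give no quantitative bounds on these parameters.

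---

A tune that is only ever hummed from memory tends to drift, because each rendition becomes the model for the next. Materials that learn by local physical processes [1] face the same hazard. Mandal *et al.* [2] showed that a delayed Hebbian rule and an irreversible demonstration allow a physical system to learn motion. They also pointed out that learning may continue during retrieval. The system then relaxes to an attractor of the joint dynamics of states and couplings, which need not resemble the demonstration. For two spins, they found fixed points and limit cycles.

How rich can these attractors be in a large system? The answer decides which behaviors a material can keep when its couplings cannot be frozen.

With prescribed couplings, networks store sequences and dynamical attractors [3–5] and approximate arbitrary flows [6,7]. Physical networks can also be trained on trajectories by a supervisor that supplies error signals [8,9]. Less is known when a Hebbian rule is simply left running [10]. In random networks, a rhythm imprinted by a stimulus was found to fade under continued plasticity, and to survive if plasticity is halted in time [11,12]. Spontaneous activity can maintain static patterns and cell assemblies [13,14], and planar oscillations can withstand synaptic fluctuations [15]. To our knowledge, no homogeneous, autonomous Hebbian network has been shown to retain a prescribed nonlinear equation of motion.

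In this article, we prove that one does, in a regime of long delay and slow learning from time-averaged correlations. The network carries many fast waves at once. Their amplitudes continually rewrite the couplings that produce them, while their relative phases run the desired dynamics.

*Modified Hopfield model with a trace.*—Consider $N=2m+1$ real spins with couplings $J_{ij}$, $i\ne j$, obeying

$$\dot s_i=\sum_{j\ne i}J_{ij}s_j-ks_i^3,\qquad \dot J_{ij}=\alpha\,(C_{ij}-\sigma C_{ji})-\kappa J_{ij}^3. \tag{1}$$

Here $C_{ij}$ is a running average of the delayed correlation, produced by a two-step relaxation on the bond:

$$\tau_e\dot E_{ij}=s_i(t)s_j(t-\tau)-E_{ij},\qquad \tau_e\dot C_{ij}=E_{ij}-C_{ij}. \tag{2}$$

Setting $\tau_e=0$ gives the spin model of Ref. [2]. Averaged correlations are customary in theories of slow plasticity [16], and our proofs need $\tau_e>0$. We write the parameters as

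$$\kappa=\alpha(1+\sigma)=\varepsilon,\qquad \frac{1-\sigma}{1+\sigma}=\rho\varepsilon,\qquad k=\nu\varepsilon^2,\qquad \tau_e=\frac1{\lambda\varepsilon}. \tag{3}$$

The constant $\lambda>0$ is arbitrary and fixed throughout. The averaging time can thus be any fraction of the learning time $1/\varepsilon$.

During training, an operator clamps all spins to a chosen motion while the bonds evolve. After release, Eqs. (1) and (2) run freely.

*Learning any dynamics on the fly.*—Number the spins around a ring, and let $\hat s_p=\sum_j s_je^{-2\pi \mathrm i pj/N}$. The $\ell$-th *quartet* consists of the wavenumbers

$$(p_1,p_2,p_3,p_4)=10^{3\ell-2}\,(100,10,1,109), \tag{4}$$

which satisfy $p_1+p_2=p_3+p_4$. We attach to them the signs $r_p=(+,+,-,-)$. The readout is

$$x_\ell(s)=2\cos\Big(\sum_{p\in\ell}r_p\arg\hat s_p\Big),\qquad \ell=1,\dots,d. \tag{5}$$

It does not depend on the behavior to be learned.

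**Theorem 1.** *Let $\eta>0$. Let $\mathcal F$ be a family of continuous vector fields on the closed unit ball of $\mathbb R^d$, compact in the uniform norm, with $x\cdot F(x)<0$ on the boundary. There are an odd $N$, parameters $\tau,\rho,\nu,\varepsilon>0$ and a rate $\gamma>0$ such that the following holds for every $F\in\mathcal F$ and every $|x_0|\le1-\eta$.*

*(a) There is a periodic motion of the spins, the lesson, with this property. Start from any state of the bonds, impose the lesson for long enough, and release the spins at $t=0$. Then there is a curve $X(t)$ in the ball, with $|X(0)-x_0|\le\eta$, such that*

$$|x(s(t))-X(t)|\le\eta,\qquad |\gamma^{-1}\dot X-F(X)|\le\eta\qquad\text{for all }t\ge0. \tag{6}$$

*(b) Take a second network with the same parameters, in any state, and clamp its spins to the free motion of the first for long enough. After release it too obeys (6), with $x_0$ the readout at that moment. This can be repeated any number of times with the same $\eta$.*

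The material depends only on $\mathcal F$ and $\eta$. The particular field $F$ is held in the plastic bonds, and a new lesson replaces it. The field may have limit cycles, several attractors or chaotic orbits. In each case the error in the equation of motion stays below $\eta$ forever. In part (b), the student sees a single trajectory and inherits the couplings that encode the whole field.

*Motions that teach themselves.*—We first look for a motion that writes the very couplings that generate it. Rehearsal under an antisymmetric rule [13] and storage in imaginary eigenvalues [15] are the closest precedents.

Let $A$ be real and antisymmetric with simple spectrum. Write $Av_p=\mathrm i\omega_pv_p$ for $p=-m,\dots,m$, with unit vectors $v_{-p}=\bar v_p$, and with $\omega_p>0$ for $p>0$. Let $A^{\circ3}$ denote the entrywise cube. We call $A$ *self-consistent* if

$$A_{ij}^2>\tfrac23\ \ (i\ne j),\qquad A^{\circ3}v_p=\mathrm iI_pv_p,\qquad \frac12<\frac{I_p-I_q}{\omega_p-\omega_q}<\frac32\ \ (p\ne q). \tag{7}$$

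Since $I_0=\omega_0=0$, this implies $I_p>0$ for $p>0$. We call $A$ *tuned* if $e^{\mathrm i\omega_p\tau}=\mathrm i$ for all $p>0$. The allowed frequencies form a comb that becomes dense at long delay, as is familiar in delay systems [17].

The associated lesson has period $4\tau$:

$$s^0(t,\phi)=\sum_{p>0}\sqrt{I_p}\,e^{\mathrm i(\omega_pt+\phi_p)}v_p+\text{c.c.} \tag{8}$$

It solves $\dot s^0=As^0$, and the time average of $s^0(t)s^0(t-\tau)^T$ is $A^{\circ3}$. So $A$ generates the lesson and the lesson writes $A$.

This loop is stable. If one wave grows, the couplings it writes raise its frequency above the comb. Its delayed autocorrelation then turns negative, and the weak symmetric part of the rule damps it. To offset the cubic loss, the waves settle slightly off the comb, so their phases drift.

To state this precisely, let $P_p=v_pv_p^*+\text{c.c.}$, and define for $p,q>0$

$$f_p(\phi)=\overline{(P_ps^0)\cdot(s^0)^{\circ3}},\qquad G_{pq}=\sum_{i\ne j}\frac{(P_p)_{ij}(P_q)_{ij}}{3A_{ij}^2},\qquad V_p(\phi)=-\sum_{q>0}\frac{(G^{-1})_{pq}f_q(\phi)}{I_pI_q}. \tag{9}$$

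The long bar is an average over one period. We show in Methods that $G$ is invertible.

**Theorem 2.** *Let $A$ be self-consistent and tuned, with $f_p(\phi)>0$ for all $p>0$ and all $\phi$. Let $\eta>0$. Take $\rho$ small enough, then $\nu$ small enough, then $\varepsilon$ small enough, and put $\gamma_1=\varepsilon\nu/(\rho\tau)$. From any state of the bonds, impose the lesson $s^0(t,\phi^0)$ for long enough and release the spins. Then there is a curve $\tilde\phi(t)$, starting within $\eta$ of $\phi^0$, such that at all later times*

$$|J-A|\le\eta,\qquad |s-s^0(t,\tilde\phi)|\le\eta,\qquad \Big|\gamma_1^{-1}\frac{d\tilde\phi}{dt}-V(\tilde\phi)\Big|\le\eta. \tag{10}$$

*The same holds, through any number of generations, for a network clamped to this free motion for long enough, with $\phi^0$ the phases of the spins at release.*

*A programmable network of phases.*—Now take $A$ circulant, so that its modes are waves traveling around the ring. We use resonance to select which phases interact, as in oscillator computers [18]. In each of the first $M$ quartets we require positive frequencies with

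$$\omega_{p_1}+\omega_{p_2}=\omega_{p_3}+\omega_{p_4}, \tag{11}$$

and we avoid all other four-wave resonances. The equation $\dot\phi=V(\phi)$ then closes on the combinations $\psi_\ell=\sum_{p\in\ell}r_p\phi_p$ and takes the form

$$\dot\psi_\ell=\Omega_\ell+\sum_{\ell'=1}^M W_{\ell\ell'}\cos\psi_{\ell'}. \tag{12}$$

This is a recurrent network whose biases and weights are set by the lesson. The next two lemmas say that they can be chosen freely, and that this freedom is enough.

**Lemma 1.** *For every $M$ there is an odd $N$ with the following property. Given $\eta'>0$ and finitely many pairs $(\Omega,W)$, there is $\gamma_0>0$ such that, for all large $\tau$, each pair is realized by a circulant $A$. This $A$ satisfies (11) and the hypotheses of Theorem 2, and the vector $\gamma_0^{-1}\big(\sum_{p\in\ell}r_pV_p(\phi)\big)_\ell$ is within $\eta'$ of the right side of (12) for all $\phi$.*

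**Lemma 2.** *Given $\mathcal F$ and a small $\eta>0$, there are $M\ge d$, $\eta'>0$ and finitely many pairs $(\Omega,W)$ such that, for each $F\in\mathcal F$, one pair has the following property. Let $|x_0|\le1-\eta$. Suppose that $\psi(t)$ solves (12) with error at most $\eta'$ for all $t\ge0$, and that $|\psi_j(0)-\arccos(x_{0j}/2)|\le\eta'$ for $j\le d$. Then these $\psi_j$ remain in $(0,\pi)$, and $(2\cos\psi_j)_{j\le d}$ stays within $\eta/2$ of a curve $X$ in the unit ball. This curve satisfies $|X(0)-x_0|\le\eta$ and $|\dot X-F(X)|\le\eta$, and $|X|\le1-3\eta$ at late times.*

Theorem 1 follows. We may assume that $\eta$ is small. Apply Lemma 2, and then Lemma 1 with accuracy $\eta'/2$. This gives finitely many matrices $A$ with common $N$, $\tau$ and $\gamma_0$. Apply Theorem 2 to all of them, with common parameters and an accuracy much finer than $\gamma_0\eta'$ and $\eta$, and set $\gamma=\gamma_0\gamma_1$.

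The quartets are disjoint, so $\phi^0$ can be chosen to give $\psi_j=\arccos(x_{0j}/2)$. By (11), the carrier frequencies cancel in (5), so the readout tracks $2\cos\psi_j$. This proves (a). At late times the readout has norm below $1-\eta$, so it is an allowed starting point for a student. This proves (b).

*One bit per pair of spins.*—Theorem 2 also measures how much a moving material can remember.

**Theorem 3.** *For every odd $N\ge3$ there is one choice of parameters (3) and of $\tau$ with the following property. Every antisymmetric matrix with off-diagonal entries $\pm1$ and simple spectrum can be taught by a lesson, and then remains the sign pattern of $J$ forever. There are $(1-o(1))\,2^{N(N-1)/2}$ such matrices. The same network has at most $3^N$ fixed points.*

The count of sign patterns is asymptotically the largest possible for antisymmetric couplings. At a fixed point the bonds are slaved to the $N$ spins. In motion, each pair of spins keeps a bit of its own.

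*Conclusions.*—We have shown that the attractors of a homogeneous network under continued delayed Hebbian learning can approximate any inward-pointing flow on a ball. The learned law is maintained by the motion it produces, and it passes from one network to another by imitation. Neither an error signal nor a frozen coupling is involved.

These are existence results in an asymptotic regime. The first lesson is computed from $F$ and drives all spins, and the retrieved dynamics is very slow. The proof tolerates small bounded disturbances but does not cover thermal noise. It also does not cover $\tau_e=0$, where beats between waves act back on the spins as strongly as learning does. Whether Theorem 1 holds there remains open.

## Materials and Methods

### Persistence under continued learning

In this section, we prove Theorem 2. We write $J^\pm=(J\pm J^T)/2$, and likewise for other matrices, and $\langle\cdot,\cdot\rangle$ for the Frobenius product. We keep the diagonal entries of $E$ and $C$, which act on nothing. The subscript "off" removes a diagonal. Constants in $O(\cdot)$ may depend on $A,\tau,\lambda,\rho,\nu$, but not on $\varepsilon$ or $t$.

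With entrywise products, the learning rule reads

$$\dot J^-=\varepsilon\big[C^--(J^-)^3-3J^-(J^+)^2\big],\qquad \dot J^+=\varepsilon\big[\rho\varepsilon C^+_{\rm off}-3(J^-)^2J^+-(J^+)^3\big]. \tag{13}$$

#### 1. Slow variables

For $J^-$ near $A$, choose smooth eigenvalues $\mathrm i\hat\omega_p$ and unit eigenvectors $\hat v_p$ that continue those of $A$, with $\hat v_{-p}=\overline{\hat v_p}$. Put $z_p=\hat v_p^*s$ and $y=z_0$. The matrix

$$\Phi=s\,(e^{-\tau J^-}s)^T=\sum_{p,q}z_p\bar z_q\,e^{\mathrm i\hat\omega_q\tau}\,\hat v_p\hat v_q^*$$

will approximate the delayed correlation. Let $\Phi_0$ be the sum of its terms with $p=q$. Let $Q$ be the sum of the other terms, each divided by $\mathrm i(\hat\omega_p-\hat\omega_q)$.

Define $Y=(a,b,c,e,n)$ and $\phi$ by

$$J^-=A+\varepsilon a,\quad J^+=\rho\varepsilon^2b,\quad C=A^{\circ3}+\varepsilon c,\quad E=A^{\circ3}+\varepsilon e+\varepsilon\lambda Q,$$

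$$z_p=\sqrt{I_p+\varepsilon n_p}\;e^{\mathrm i(\omega_pt+\phi_p)}\qquad(p>0).$$

We call the network *prepared* at time $t$ if

$$|Y|\le\sqrt\nu,\qquad |y|\le\varepsilon^{3/4},\qquad \max_{0\le t'\le\tau}\big|s(t-t')-e^{-t'J^-(t)}s(t)\big|\le\varepsilon^{3/2}. \tag{14}$$

Suppose that it is prepared at release, which we take to be $t=0$. We work on the maximal interval on which $|Y|\le1$ and $|y|\le\varepsilon^{2/3}$, and we will show that this interval is infinite.

#### 2. Averaged equations

Let $S$ multiply the $(i,j)$ entry of a matrix by $3A_{ij}^2$. Equations (1) and (13) give

$$\dot J^-=\varepsilon^2(c^--Sa)+O(\varepsilon^3),\qquad \dot s=J^-s+\varepsilon^2(\rho bs-\nu s^{\circ3}).$$

Together with (14), these imply $s(t)s(t-\tau)^T=\Phi+O(\varepsilon^{3/2})$. They also imply

$$\dot z_p=\mathrm i\hat\omega_pz_p+\varepsilon^2\big[(\delta v_p)^*s+v_p^*(\rho bs-\nu s^{\circ3})\big]+O(\varepsilon^3), \tag{15}$$

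where $\delta v_p$ is the derivative of $\hat v_p$ at $A$ in the direction $c^--Sa$. In particular $\dot Q=\Phi-\Phi_0+O(\varepsilon^2)$. Equation (2) therefore becomes

$$\dot e=\lambda(\Phi_0-A^{\circ3}-\varepsilon e-\varepsilon\lambda Q)+O(\varepsilon^{3/2}),\qquad \dot c=\varepsilon\lambda(e+\lambda Q-c).$$

Put $K_p=\mathrm iv_pv_p^*+\text{c.c.}$ First-order perturbation theory gives $\hat\omega_p=\omega_p+\varepsilon w_p+O(\varepsilon^2)$, with $w_p(Y)=\frac12\langle K_p,a\rangle$. Since $A$ is tuned and $y^2\le\varepsilon^{4/3}$,

$$\Phi_0-A^{\circ3}=\varepsilon\Big[\sum_{p>0}n_pK_p+Ha-\tau\sum_{p>0}I_pw_pP_p\Big]+O(\varepsilon^{4/3}).$$

The operator $H$ accounts for the rotation of the eigenvectors. It multiplies $v_p^*av_q$ by $(I_p-I_q)/(\omega_p-\omega_q)$ for $p\ne q$, and by zero for $p=q$. It is self-adjoint on real antisymmetric matrices. By (7), $\|H\|<3/2$, while $S>2$ on matrices with zero diagonal.

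The equation for $n_p$ follows from (15) and $\varepsilon\dot n_p=2\,\mathrm{Re}(\bar z_p\dot z_p)$. In it and in $Q$, substitute $s=s^0(t,\phi)+O(\varepsilon^{2/3})$. On $s^0$, the time average of $Q$ vanishes and that of $\bar z_ps$ is $I_pv_p$. The term with $\delta v_p$ then averages to zero, because $|\hat v_p|=1$ gives $\mathrm{Re}\,(\delta v_p)^*v_p=0$. We obtain

$$\dot Y=\varepsilon\big[\mathcal LY-\nu f(\phi)+\mathcal R(t,Y,\phi)\big]+O(\varepsilon^{4/3}),\qquad \dot\phi=\varepsilon w(Y)+O(\varepsilon^2). \tag{16}$$

Here $f$ enters only the $n$ components, and $\mathcal R$ is smooth, $4\tau$-periodic in $t$, and of zero mean. The components of $\mathcal LY$ are

$$\begin{aligned}
(\mathcal LY)_e&=\lambda\Big(\sum_p n_pK_p+Ha-\tau\sum_pI_pw_pP_p-e\Big), &(\mathcal LY)_c&=\lambda(e-c),\\
(\mathcal LY)_a&=c^--Sa,\qquad (\mathcal LY)_b=c^+_{\rm off}-Sb, &(\mathcal LY)_{n_p}&=\rho I_p\langle P_p,b\rangle .
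\end{aligned}$$

We remove $\mathcal R$ by the usual averaging transformation [19]. Set $\tilde Y=Y-\varepsilon\int_0^t\mathcal R(t',Y(t),\phi(t))\,dt'$. The integral is periodic in its upper limit, and $\dot Y,\dot\phi=O(\varepsilon)$. Hence $\tilde Y=Y+O(\varepsilon)$ and

$$\frac{d\tilde Y}{dt}=\varepsilon\big[\mathcal L\tilde Y-\nu f(\phi)\big]+O(\varepsilon^{4/3}). \tag{17}$$

#### 3. Linear stability

The Gram matrix $G$ is positive definite. Indeed, a null vector would give a linear combination of the $P_p$ that is a diagonal matrix. This matrix commutes with $A$, whose off-diagonal entries are all nonzero, so it is a multiple of the identity. It annihilates $v_0$, so it vanishes, and so do its coefficients.

We claim that, for small $\rho>0$, all eigenvalues of $\mathcal L$ have negative real part. First hold $n=0$. An eigenvalue $\mu$ of the block $(e^-,c^-,a)$ with $\mathrm{Re}\,\mu\ge0$ would require

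$$(\mu+S)a=\frac{\lambda^2}{(\lambda+\mu)^2}Ha,\qquad a\ne0.$$

The left side has norm at least $2|a|$ and the right side at most $\frac32|a|$, which is impossible. The block $(e^+,c^+,b)$ is driven by $a$ without acting back, and its eigenvalues are $-\lambda$ and $-3A_{ij}^2$.

For fixed $n$, the other variables therefore relax to a steady state. With $\mathsf I=\mathrm{diag}(I_p)$, this state satisfies

$$w=Rn,\qquad R_{pq}=\tfrac12\langle K_p,(S-H)^{-1}K_q\rangle,\qquad \langle P_p,b\rangle=-\tau(G\,\mathsf Iw)_p. \tag{18}$$

The matrix $R$ is positive definite. At $\rho=0$, the operator $\mathcal L$ has a semisimple zero eigenvalue of multiplicity $m$. For small $\rho$, it splits into the eigenvalues of $-\rho\tau(\mathsf IG\mathsf I)R$, up to $o(\rho)$. A product of two positive definite matrices has positive eigenvalues, which proves the claim. Fix such a $\rho$.

We need two features of the forced steady state $Y_*(\phi)=\nu\mathcal L^{-1}f(\phi)$. It obeys $\rho I_p\langle P_p,b\rangle=\nu f_p$ and the last relation in (18). Put $g_0(Y)=\rho\,v_0^Tbv_0$. Since $b$ is traceless and $v_0v_0^T+\sum_pP_p$ is the identity, we find

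$$w(Y_*)=\frac{\nu}{\rho\tau}V(\phi),\qquad g_0(Y_*)=-\nu\sum_{p>0}\frac{f_p(\phi)}{I_p}<0. \tag{19}$$

#### 4. Bounds for all time

By (17) and the stability of $\mathcal L$, there are $c_1,c_2>0$, independent of $\nu$ and $\varepsilon$, such that

$$|Y(t)|\le c_1\big(\sqrt\nu\,e^{-c_2\varepsilon t}+\nu\big)+O(\varepsilon^{1/3}). \tag{20}$$

Equation (17) can also be written as

$$\varepsilon Y=\frac{d}{dt}\mathcal L^{-1}\tilde Y+\varepsilon Y_*(\phi)+O(\varepsilon^{4/3}). \tag{21}$$

The static mode $y$ relaxes more slowly and needs its own estimate. Insert $s=s^0+yv_0+O(\varepsilon)$ into (15), and use $(\delta v_0)^Tv_0=0$. This gives

$$\dot y=\varepsilon^2\big[\mathcal R_0(t,Y,\phi)+(g_0(Y)-\nu\chi)\,y\big]+O(\varepsilon^3).$$

Here $y\chi=v_0^T[(s^0+yv_0)^{\circ3}-(s^0)^{\circ3}]$. The factor $\chi$ is bounded, and it is nonnegative because the cube is increasing. The term $\mathcal R_0$ is odd in $s^0$. Since $s^0(t+2\tau,\phi)=-s^0(t,\phi)$, it has zero mean. Removing it as before gives $\tilde y=y+O(\varepsilon^2)$ with

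$$\frac{d\tilde y}{dt}=\varepsilon^2\big(g_0(Y)-\nu\chi\big)\tilde y+O(\varepsilon^3).$$

By (19) and (21), there is $c_3>0$, independent of $\varepsilon$, such that

$$\varepsilon^2\int_{t'}^tg_0(Y)\,dt''\le O(\varepsilon)-c_3\varepsilon^2(t-t').$$

Variation of constants yields

$$|y(t)|\le2\varepsilon^{3/4}e^{-c_3\varepsilon^2t}+O(\varepsilon). \tag{22}$$

For small $\nu$ and then small $\varepsilon$, (20) and (22) strictly improve the assumed bounds on $Y$ and $y$. They therefore hold for all $t\ge0$. The last quantity in (14) is $O(\varepsilon^2)$ for $t\ge\tau$. So at all late times the network satisfies (14) with each right side halved.

Finally, set $\tilde\phi=\phi-w(\mathcal L^{-1}\tilde Y)$. Equations (16), (19) and (21) give

$$\frac{d\tilde\phi}{dt}=\gamma_1V(\phi)+O(\varepsilon^{4/3}).$$

By (20), $|\tilde\phi-\phi|$ is at most $\sqrt\nu$ times a constant independent of $\nu$, once $\varepsilon$ is small. As $V$ and $s^0$ are Lipschitz in $\phi$, (10) follows.

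Disturbances bounded by $\varepsilon^4$, added to the time derivatives of $s,J,E,C$ after release, are absorbed in the error terms above.

#### 5. Training and imitation

It remains to show that the network is prepared at release. During a lesson, (2) is a stable linear filter with periodic input. Let $Q^0$ be $Q$ evaluated at $(A,s^0)$. It has zero mean, so after a transient

$$E=A^{\circ3}+\varepsilon\lambda Q^0+O(\varepsilon^2),\qquad C=A^{\circ3}+O(\varepsilon^2).$$

Each bond then obeys $\dot J_{ij}=\varepsilon[A_{ij}^3+O(\varepsilon^2)-J_{ij}^3]$. By scalar comparison, $J=A+O(\varepsilon^2)$ eventually, whatever its initial value. The second equation in (13) then gives $J^+=O(\varepsilon^3)$ eventually. Thus $Y=O(\varepsilon)$, the other two quantities in (14) are $O(\varepsilon^2)$, and $\phi=\phi^0+O(\varepsilon)$.

Now clamp a student to a freely moving teacher. After one delay their filters have the same input, so the differences of their $E$ and $C$ decay exponentially. The difference of their couplings $J,J'$ is damped entrywise at the rate $\kappa(J^2+JJ'+J'^2)\ge\frac34\kappa J^2$. This rate is bounded below, so that difference tends to zero as well. The teacher eventually satisfies (14) with a margin, so the student becomes prepared. The student then satisfies (20) and (22), and can teach in turn. This proves Theorem 2.

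### Programming the phase network

In this section, we prove Lemma 1. We call the wavenumbers of the first $M$ quartets *active*, and we let $h$ be the largest of them.

#### 1. Circulant couplings

Let $A_{ij}=A(j-i)$, where $A(g)$ is an odd function on $\mathbb Z_N$, and put $\theta_g=2\pi g/N$. We now label modes by wavenumber. The eigenvectors are $v_p(j)=N^{-1/2}e^{\mathrm ip\theta_j}$, and

$$\omega_p=\sum_gA(g)\sin p\theta_g,\qquad I_p=\sum_gA(g)^3\sin p\theta_g.$$

The lesson uses the member of each pair $\pm p$ that has positive frequency. The matrix $G$ does not depend on this choice:

$$G_{pq}=\frac{8}{3N}\sum_{g=1}^m\frac{\cos p\theta_g\cos q\theta_g}{A(g)^2},\qquad 1\le p,q\le m.$$

The identity $\sum_{g=1}^m\cos p\theta_g\,(\cos q\theta_g-1)=\frac N4\delta_{pq}$ gives $G^{-1}=3\Gamma$, where

$$\Gamma_{pq}=\frac1N\sum_gA(g)^2(1-\cos p\theta_g)(1-\cos q\theta_g).$$

Summing over $q$ gives $\sum_{q=1}^m\Gamma_{pq}=\frac N2\Gamma_p$, with $\Gamma_p=\frac1N\sum_gA(g)^2(1-\cos p\theta_g)$.

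A *four-wave resonance* is a nontrivial integer relation among $\omega_1,\dots,\omega_m$ whose coefficients have absolute sum at most four. Suppose that the relations (11) are the only ones. Put $Z=\sum_{q=1}^m|I_q|$ and $\Lambda_\ell=\prod_{p\in\ell}\sqrt{I_p}$. Counting the resonant terms in the cube gives

$$f_p=\frac6N|I_p|\,(2Z-|I_p|)+\frac{12}N\Lambda_\ell\cos\psi_\ell. \tag{23}$$

The last term is present only if $p$ belongs to quartet $\ell$. If the four $I_p$ in each quartet are within a factor $3/2$ of one another, then $f_p>0$.

Inserting (23) into (9) gives (12), with

$$\Omega_\ell(A)=-\frac{18Z}{N}\hat\Omega_\ell,\qquad \hat\Omega_\ell=\sum_{p\in\ell}\frac{r_p}{I_p/N}\Big(\Gamma_p-\frac1N\sum_{q=1}^m\Gamma_{pq}\frac{|I_q|}{Z}\Big),$$

$$W_{\ell\ell'}(A)=-\frac{36\Lambda_{\ell'}}{N^3}\hat W_{\ell\ell'},\qquad \hat W_{\ell\ell'}=\sum_{p\in\ell,\;q\in\ell'}\frac{r_p\Gamma_{pq}}{(I_p/N)(I_q/N)}. \tag{24}$$

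We use (24) as a definition for every odd function whose active $I_p$ are positive. These quantities are continuous in $A$. We collect the quantities to be prescribed in

$$\Psi_N=\Big(\sum_{p\in\ell}r_p\omega_p/N,\ \ \hat\Omega_\ell,\ \ \hat W_{\ell\ell'}\Big)\in\mathbb R^{2M+M^2}.$$

#### 2. A family with a smooth large-$N$ limit

Take two trigonometric polynomials,

$$\bar T(\theta)=2\sum_{p=1}^{6h}\beta_p\sin p\theta,\qquad U(\theta)=2\sum_{p=1}^{6h}u_p\sin p\theta.$$

With $\beta=1/(48h)$, set $\beta_p=\beta+\Delta p$ for active $p$, and $\beta_{4h}=2\beta$. The other $\beta_p$ are distinct small numbers in $(0,\beta/2)$. They will be fixed first, then the small splitting $\Delta>0$, then $N$. The small vector $u$ is the control.

Since $|\bar T|<1$, we can draw independent signs $T(1),\dots,T(m)$ with means $\bar T(\theta_g)$, and extend them to an odd function. By Hoeffding's inequality and a union bound, there is a choice for each $N$ such that

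$$\max_p\Big|\frac1N\sum_g\big(T(g)-\bar T(\theta_g)\big)e^{\mathrm ip\theta_g}\Big|\longrightarrow0. \tag{25}$$

For $g\ne0$, let $A(g)$ be the root near $T(g)$ of

$$A(g)^3-A(g)=U(\theta_g).$$

Then $A$ is odd, $A=T+U/2+O(|u|^2)$, and $A^2=1+TU+O(|u|^2)$. The purpose of this choice is the exact relation

$$I_p-\omega_p=Nu_p\quad(1\le p\le6h),\qquad I_p=\omega_p\quad(6h<p\le m). \tag{26}$$

It controls the ratios in (7) even between modes whose frequencies are extremely close.

Any smooth function of $A(g)$ has the form $\chi_0(\theta_g)+T(g)\chi_1(\theta_g)$, with $\chi_0,\chi_1$ smooth in $\theta$ and $u$. Expanding in Fourier series and using (25), its averages against smooth functions converge to the corresponding integrals of $\chi_0+\bar T\chi_1$. The last term in $\hat\Omega_\ell$ is $O(1/N)$. Hence $\Psi_N$ converges, uniformly for small $u$, to a smooth function $\Psi(\Delta,u)$.

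Put $\mu_j=\frac1{2\pi}\int_0^{2\pi}\bar TU\cos j\theta\,d\theta$. Up to $O(|u|^2)$, the limits for active $p,q$ are

$$\omega_p/N\to\beta_p+\tfrac12u_p,\qquad I_p/N\to\beta_p+\tfrac32u_p,\qquad \Gamma_p\to1+\mu_0-\mu_p,$$

$$\Gamma_{pq}\to1+\tfrac12\delta_{pq}+\mu_0-\mu_p-\mu_q+\tfrac12\big(\mu_{|p-q|}+\mu_{p+q}\big). \tag{27}$$

Each quartet has $\sum r_p=\sum r_pp=0$. It follows that $\Psi(\Delta,0)=O(\Delta^2)$.

#### 3. Prescribing the weights

We claim that $D_u\Psi(0,0)$ is onto.

First, the active $u_p$ and the numbers $\mu_1,\dots,\mu_{2h}$ can be varied independently. If the small $\beta_p$ were zero, then among these quantities the control $u_{4h+j}$, $1\le j\le2h$, would change only $\mu_j$, with coefficient $2\beta$. Independence persists when the small $\beta_p$ are small enough, and we fix them accordingly. The number $\mu_0$ drops out of $D_u\Psi(0,0)$, because $\sum r_p=0$.

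The derivative is now triangular:

- The active $u_p$ set the first $M$ components of $\Psi$.
- With these held fixed, the number $\mu_{p_1}$ of quartet $\ell$ sets $\hat\Omega_\ell$.
- With those held fixed too, $\mu_{2p_1}$ changes only $\hat W_{\ell\ell}$.
- For quartets $\ell<\ell'$, with wavenumbers $p_i$ and $p_i'$, the numbers $\mu_{p_1+p_1'}$ and $\mu_{p_1+p_3'}$ change only $(\hat W_{\ell\ell'},\hat W_{\ell'\ell})$. They do so along $(1,1)$ and $(1,-1)$.

The last two steps use that $2p_1$, $p_1+p_1'$ and $p_1+p_3'$ occur nowhere else in (27). To see this, write $p_4=p_1+p_2-p_3$. Every index in (27) is then a combination of powers of ten with coefficients in $[-2,2]$, and such a representation is unique. The coefficients add up to $0$, $1$ and $2$ for differences, single wavenumbers and sums, respectively. Among the sums, the coefficients of each of the three indices identify its two summands. This proves the claim.

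Let $\mathcal B$ be a right inverse of $D_u\Psi(0,0)$, and write $u=\mathcal B\xi$. Choose $c_4>0$ with $|\Psi(\Delta,0)|\le c_4\Delta^2$. On the ball $|\xi|\le4c_4\Delta^2$, Taylor's formula gives $|\Psi-\xi|\le2c_4\Delta^2$ for small $\Delta$. Then $|\Psi_N-\xi|\le3c_4\Delta^2$ for large $N$.

Given a target $(\Omega,W)$, consider the equation

$$\Psi_N=\Big(0,\ -\frac{\gamma_0N\Omega_\ell}{18Z},\ -\frac{\gamma_0N^3W_{\ell\ell'}}{36\Lambda_{\ell'}}\Big).$$

Its right side is continuous in $\xi$. For small $\gamma_0$, it has norm at most $c_4\Delta^2$ for all the finitely many targets. The map $\xi\mapsto\xi-\Psi_N+(\text{right side})$ then sends the ball into itself, and Brouwer's theorem gives a solution. This solution satisfies (11), $\Omega(A)=\gamma_0\Omega$ and $W(A)=\gamma_0W$.

We check its spectrum. Since $|u|=O(\Delta^2)$, we have $A(g)^2>2/3$ for $g\ne0$. By (25), uniformly in $1\le p\le m$,

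$$\omega_p/N=\beta_p+O(\Delta^2)+o(1),$$

where $\beta_p=0$ for $p>6h$. For small $\Delta$, the numbers $0,\pm\beta_1,\dots,\pm\beta_{6h}$ are at least $\Delta$ apart. So the modes $\pm1,\dots,\pm6h$ are simple, the active frequencies are positive, and the active $I_p$ are nearly equal. By (26), every pair $p,q\in\mathbb Z_N$ satisfies

$$(\omega_p,I_p)=(\omega_q,I_q)\qquad\text{or}\qquad \frac12<\frac{I_p-I_q}{\omega_p-\omega_q}<\frac32. \tag{28}$$

The choices of $\Delta$ and $N$ depend only on $M$.

#### 4. Removing degeneracies

The remaining modes may still have equal frequencies, and splitting them carelessly could violate (28). We show that they can be split while keeping (11) and (28).

Fix an arbitrarily small open ball of odd functions around $A$. Among its points that satisfy (11) and (28), let $B$ have the largest number of distinct frequencies. Group the wavenumbers into classes of equal frequency for $B$. Let $\mathcal S$ be the space of odd functions whose sine transform is constant on each class. Let $\mathcal S_0\subset\mathcal S$ be the subspace cut out by the linear conditions (11). Then $B\in\mathcal S_0$ and, by (28), $B^3-B\in\mathcal S$. For $p\neq0$, the function $\sin p\theta$ lies in $\mathcal S$ exactly when mode $p$ is simple.

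The functions $B'$ near $B$ with $B'^3-B'\in\mathcal S$ form a manifold $\mathcal M$, with tangent space $(3B^2-1)^{-1}\mathcal S$ at $B$. Since $3B^2-1>0$ for $g\ne0$, orthogonal projection onto $\mathcal S$ is a local diffeomorphism from $\mathcal M$ to $\mathcal S$. It preserves the active frequencies, because the active sines lie in $\mathcal S$. So the points of $\mathcal M$ that satisfy (11) project onto a neighborhood of $B$ in $\mathcal S_0$.

These points satisfy (28). Across classes this holds by continuity, and within a class it holds because $I_p-\omega_p$ is constant there. By the maximality of $B$, no class splits, so these points already lie in $\mathcal S$ and equal their projections.

Thus $B'^3\in\mathcal S$ for all $B'$ in an open subset of $\mathcal S_0$. This is a polynomial condition, so it holds on all of $\mathcal S_0$. By polarization, the product of any three elements of $\mathcal S_0$ lies in $\mathcal S$.

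Suppose that the modes $1,\dots,p$ are simple, with $6h\le p<m$. The wavenumbers $1$ and $p-1$ are not active, so $\sin\theta$ and $\sin(p-1)\theta$ lie in $\mathcal S_0$. Therefore $\mathcal S$ contains

$$4\sin^2\theta\,\sin(p-1)\theta=2\sin(p-1)\theta-\sin(p-3)\theta-\sin(p+1)\theta,$$

and mode $p+1$ is simple too. By induction, $B$ has simple spectrum, so it is self-consistent.

#### 5. Tuning to the delay

The frequencies $\omega_1,\dots,\omega_m$ are linear coordinates on odd functions, and self-consistency is an open condition on them. Perturb $B$ slightly within the subspace (11) to remove every four-wave resonance that (11) does not imply. Since the quartets are disjoint, only the relations (11) remain.

Next, move each $|\omega_p|$ to the nearest point of the comb $(\pi/2+2\pi\mathbb Z)/\tau$, except for $\omega_{p_4}$ in each quartet. Define $\omega_{p_4}$ by (11), which puts it on the comb as well. These changes are $O(1/\tau)$. For large $\tau$ they preserve self-consistency, create no new resonance, and change (24) as little as we wish. Equation (23) gives $f_p>0$. This proves Lemma 1.

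### Universality of the phase network

In this section, we prove Lemma 2. A phase obeying $\dot\psi=\xi-\cos\psi$ with $\xi>1$ rotates, and the time average of $\cos\psi$ is

$$\mathcal N(\xi)=\xi-\sqrt{\xi^2-1}.$$

This square-root response is familiar from the theta neuron [20]. We use it as an activation function.

Consider the functions $\mathcal N(\xi(x))$, where $\xi$ is affine and exceeds $1$ on $[-2,2]^d$. Their span is dense in the continuous functions on this cube, by the argument of Ref. [21]. Indeed, differentiating with respect to the slope of $\xi$ at slope zero produces each monomial, multiplied by a derivative of $\mathcal N$. No derivative of $\mathcal N$ vanishes identically, so the closed span contains all polynomials.

By compactness of $\mathcal F$, there are affine functions $\xi_{d+1},\dots,\xi_M$ and finitely many coefficient arrays $\zeta$ with the following property. For each $F\in\mathcal F$, one array gives

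$$\Big|\sum_{\ell>d}\zeta_{j\ell}\,\mathcal N(\xi_\ell(x))+\frac{F_j(x)}{\sqrt{4-x_j^2}}\Big|\le\frac{\eta}{4\sqrt d}\qquad(|x|\le1,\ j\le d). \tag{29}$$

With $x_j=2\cos\psi_j$ and a large constant $\Theta$, take

$$\dot\psi_j=\sum_{\ell>d}\zeta_{j\ell}\cos\psi_\ell\quad(j\le d),\qquad \dot\psi_\ell=\Theta\,\big(\xi_\ell(x)-\cos\psi_\ell\big)\quad(\ell>d).$$

This system has the form (12). Define

$$\mathcal H(\psi,\xi)=\int_0^\psi\frac{\cos\theta-\mathcal N(\xi)}{\xi-\cos\theta}\,d\theta.$$

Since $\int_0^{2\pi}d\theta/(\xi-\cos\theta)=2\pi/\sqrt{\xi^2-1}$, the function $\mathcal H$ is periodic in $\psi$. It and its derivatives are therefore bounded on the range in use.

For a solution with error at most $\eta'$, put

$$\tilde\psi_j=\psi_j-\Theta^{-1}\sum_{\ell>d}\zeta_{j\ell}\,\mathcal H(\psi_\ell,\xi_\ell(x)),\qquad X_j=2\cos\tilde\psi_j.$$

Then $X=x+O(1/\Theta)$, and differentiation gives

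$$\frac{d\tilde\psi_j}{dt}=\sum_{\ell>d}\zeta_{j\ell}\,\mathcal N(\xi_\ell(X))+O(\Theta^{-1}+\eta').$$

Take $\Theta$ large and $\eta'$ small. Then $|X-x|\le\eta/2$ and $|X(0)-x_0|<\eta$. While $|X|\le1$, each $\tilde\psi_j$ remains in $[\pi/3,2\pi/3]$. So $\psi_j\in(0,\pi)$ and $\dot X_j=-\sqrt{4-X_j^2}\;d\tilde\psi_j/dt$. Equation (29) now gives $|\dot X-F(X)|\le\eta$.

For small $\eta$, compactness gives $x\cdot F(x)\le-2\eta$ on the shell $1-3\eta\le|x|\le1$, for all $F\in\mathcal F$. Hence $X\cdot\dot X\le-\eta$ there. The curve never leaves the unit ball, and it eventually stays in $|X|\le1-3\eta$. This proves Lemma 2.

### Counting moving and static memories

In this section, we prove Theorem 3. Let $T$ be an antisymmetric sign matrix with simple spectrum. Since $T^{\circ3}=T$, it is self-consistent with $I_p=\omega_p$.

The derivative of $A^{\circ3}-\sum_{p>0}I_pK_p(A)$ with respect to $A$ is the invertible operator $S-H$. The implicit function theorem therefore gives a self-consistent $A$ near $T$ for every nearby vector $(I_p)$. The derivative of the frequencies with respect to $(I_p)$ is the invertible matrix $R$ of (18). So all nearby frequency vectors occur.

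Choose one with no four-wave resonance, and round it to the comb. For all large $\tau$, this gives a tuned, self-consistent $A$ with the signs of $T$ and no such resonance. Its losses are

$$f_p=6I_p\sum_i|v_p(i)|^2\Big(2\sum_{q>0}I_q|v_q(i)|^2-I_p|v_p(i)|^2\Big)>0.$$

Apply Theorem 2 with $\eta=1/2$. There are finitely many $T$, so one set of parameters serves all of them.

For the count, we use Theorem 5.1 of Tao and Vu [22]. It concerns random Hermitian matrices whose entries above the diagonal are independent, with all atoms of mass at most a fixed constant below one, and whose real diagonal is independent of these entries. For any fixed $c>0$ and large $N$, the spectrum is simple with probability at least $1-N^{-c}$. Applying this to $\mathrm iT$, with $T$ uniformly random, gives $(1-o(1))\,2^{N(N-1)/2}$ matrices.

Finally, at a fixed point $E=C=ss^T$ and $J_{ij}=(\rho\varepsilon\,s_is_j)^{1/3}$. Put $\xi_i=|s_i|^{4/3}$. Each nonzero spin satisfies

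$$k\xi_i^2+(\rho\varepsilon)^{1/3}\xi_i=(\rho\varepsilon)^{1/3}\sum_j\xi_j.$$

The left side increases with $\xi_i$, so all nonzero spins have the same modulus. If there are $n$ of them, then $k\xi_i=(\rho\varepsilon)^{1/3}(n-1)$. A fixed point is thus determined by its sign vector in $\{0,\pm1\}^N$. This proves Theorem 3.
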